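# Rationalizing Bidding Mistakes by Monotone Equilibrium Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Specification tests for Bayesian Nash bidding check that the quasi-inverse strategy is increasing, and bidding mistakes are a standard explanation for a rejection. This paper asks which mistakes can cause one. In a first-price auction, logit mistakes cannot. For any value distribution, noise level and number of bidders, the bids of a symmetric logit equilibrium are distributed exactly as those of a strictly monotone Bayesian Nash equilibrium with different values. This follows from a characterization covering smooth perturbed-utility models of mistakes in pay-your-bid position auctions. Mistakes are always rationalizable if and only if a curvature index of the response function is at least a curvature index of the auction. The first-price auction has the smallest index, $1/N$. With two or more identical units, every such model of mistakes can produce a violation. Rationalizability extends to populations that mix different noise levels with exact optimizers. Finally, a logit bid distribution in a first-price auction has exactly two explanations within the logit–Nash family: the true one, and one without mistakes.

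## 1 Introduction

Structural analysis of auctions infers from each bid the value that would make it optimal. The resulting map from bids to values is the quasi-inverse strategy. Guerre, Perrigne and Vuong (2000) show that i.i.d. first-price bids come from a strictly monotone Bayesian Nash equilibrium (BNE) exactly when this map is increasing. Hsu, Li, Liu and Takahashi (2026), henceforth HLLT, extend that result to general Bayesian games. They also build a moment-inequality test of the restriction, following the auction test of Liu and Vuong (2021).

To interpret such a test, one must know which departures from equilibrium can violate the restriction. HLLT list bidding mistakes among the possible causes of a rejection. They also observe that some payoff functions make monotonicity automatic for every action distribution. The first-price auction is not one of these cases. It remains possible, however, that monotonicity is automatic for every distribution that error-prone bidders would generate.

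This paper determines when that happens. I model mistakes by quantal response equilibrium (McKelvey and Palfrey, 1995), in which better bids are more likely and bidders correctly anticipate their rivals' errors. I attach an index $r(\phi)$ to the response function $\phi$ and an index $R$ to the auction. Every quantal response equilibrium is rationalizable as a BNE if and only if $r(\phi)\ge R$. The logit response has index $1$ and the first-price auction has index $1/N$. Hence no valid test of Nash bidding based on the bid distribution has power above its size against logit mistakes in that auction, however large the mistakes are.

The conclusion survives when bidders differ in precision, when some optimize exactly, and, in the common-precision logit model, when bids above value are excluded. It does depend on the auction. With three bidders and two slots, logit mistakes are always rationalizable if and only if the second slot is at most $(3-\sqrt3)/2$ times the first. I also show that bids identify both the precision and the value distribution among logit models. The only ambiguity is between the true precision and infinite precision.

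The closest earlier work is Bajari and Hortaçsu (2005), who estimate Nash and logit models as competing explanations of experimental bids; see also Goeree, Holt and Palfrey (2002). It is a familiar concern that a flexible value distribution can absorb the noise *if* the bids have an increasing quasi-inverse. To my knowledge, it has not been shown that logit bids must have one, nor which other mistakes and auctions share this property.

The paper also relates to work on the empirical content of quantal response. Haile, Hortaçsu and Kosenok (2008) show that unrestricted payoff shocks can explain any behavior. Melo, Pogorelskiy and Shum (2019) obtain restrictions across games, and Friedman and Gonçalves (2023) study identification with a continuum of types and two actions. The inclusion proved here runs in the less expected direction: with values unobserved, the Nash model contains the logit model. This differs from the usual reading of quantal response as a BNE with one shock per action. The rationalizing game here is the original auction, with one scalar value per bidder.

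Section 2 states the characterization, and Section 3 applies it to particular auctions. Section 4 treats heterogeneous bidders, Section 5 treats identification, and Section 6 concludes. Proofs are in the Appendix.

## 2 Pay-Your-Bid Games with Mistakes

### 2.1 The Quasi-Inverse Strategy and Quantal Response

There are $N\ge2$ risk-neutral bidders with independent private values. The bidder ranked $j$th receives quantity $a_j$ and pays her own bid per unit, where
$$1=a_1\ge a_2\ge\dots\ge a_N=0 .$$
As in Chawla, Hartline and Nekipelov (2016), the auction is summarized by the expected quantity of a bid at quantile $u$,
$$x(u)=\sum_{j=1}^N a_j\binom{N-1}{j-1}(1-u)^{j-1}u^{N-j}.$$
This polynomial satisfies $x(0)=0$, $x(1)=1$, $x'>0$ on $(0,1)$, and $x'(1)=(N-1)(a_1-a_2)$.

**Assumption 2.1.** The feasible bids are $[0,\bar b]$. Values are i.i.d. with a distribution $F$ on $[0,\bar b]$.

Thus any bidder may bid as much as her value. No smoothness is imposed on $F$.

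If rivals' bids have a continuous CDF $G$, the expected allocation, payment and payoff are
$$P(b)=x(G(b)),\qquad T(b)=bP(b),\qquad U(b,v)=(v-b)P(b).$$
The quasi-inverse strategy is
$$\xi(b)=\frac{T'(b)}{P'(b)}=b+\frac{P(b)}{P'(b)},$$
with right derivatives at kinks.

Suppose a BNE generates a $G$ with a continuous positive density. The first-order condition assigns the value $\xi(b)$ to the bid $b$, and incentive compatibility makes $\xi$ weakly increasing. This is the null hypothesis of HLLT. I use the converse in the following form.

**Lemma 2.1.** *Let $G$ be an atomless CDF with support $[0,\bar b]$. If $1/P$ is convex on $(0,\bar b)$, then $G$ is the bid distribution of a symmetric, possibly mixed, BNE with values distributed as $\xi(B)$, $B\sim G$. If $1/P$ is strictly convex, then $\xi$ is strictly increasing and the equilibrium strategy is $\xi^{-1}$.*

Lemma 2.1 restates the known rationalization argument. The reciprocal form parallels the treatment of regularity in McAfee and McMillan (1987). Pinkse and Schurter (2019) use the equivalent convexity of $T$ as a function of $P$.

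**Assumption 2.2.** The response function $\phi$ maps $\mathbb R$ onto $(0,\infty)$, is twice continuously differentiable, and has $\phi'>0$.

Given a precision $\lambda\ge0$, a bidder with value $v$ draws her bid from the density $\phi(\lambda U(b,v)-\mu(v))$. The constant $\mu(v)$ makes this density integrate to one on $[0,\bar b]$. This is the density $\sigma$ that maximizes $\lambda\int\sigma U-\int c(\sigma)$ when $c'=\phi^{-1}$, as in the perturbed-utility model (Fudenberg, Iijima and Strzalecki, 2015).

A *$\phi$-equilibrium* is a CDF $G$ with density
$$g(b)=\int\phi\big(\lambda(v-b)\,x(G(b))-\mu(v)\big)\,dF(v).\tag{2.1}$$
A *logit equilibrium* is the case $\phi=\exp$.

Since $|\mu(v)+\phi^{-1}(1/\bar b)|\le\lambda\bar b$, response densities are bounded above and away from zero, uniformly in $G$. An equilibrium therefore exists by Schauder's theorem, and its density is positive and continuously differentiable. Uniqueness is not needed below.

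### 2.2 Rationalization Result

Define
$$A(p)=\frac{p^2}{x'(x^{-1}(p))},\qquad 0<p<1,$$
so that $-(1/P)'=g/A(P)$. The two indices are
$$r(\phi)=\inf_{t\in\mathbb R}\frac{\phi(t)\phi''(t)}{\phi'(t)^2},\qquad R=\sup_{0<p<1}\frac{A(p)A''(p)}{A'(p)^2},$$
with the convention that $R=\infty$ unless $A'>0$ throughout $(0,1)$.

**Theorem 2.1 (Rationalizability of Mistakes).** *Fix the auction and $\phi$, and maintain Assumptions 2.1 and 2.2.*

*(a) If $r(\phi)\ge R$, then for all $\bar b$, $\lambda$ and $F$, every $\phi$-equilibrium $G$ has a strictly increasing quasi-inverse. It is the bid distribution of a strictly monotone symmetric BNE, whose value distribution is uniquely given by $F^*=G\circ\xi^{-1}$.*

*(b) If $r(\phi)<R$, then for some $\bar b$, $\lambda$ and $F$ there is a $\phi$-equilibrium whose quasi-inverse is not weakly increasing. One can take $F$ to be a point mass.*

Part (a) rests on a feedback effect. The quasi-inverse can stop rising only where the bid density grows quickly. Such growth raises the winning probability of slightly higher bids, which draws more bidders to them. When $r(\phi)\ge R$, this process cannot die out once it starts. It would have to continue up to $\bar b$, which is impossible because no one profits there.

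The next lemma locates the two indices.

**Lemma 2.2.**

*(a) Every response function has $r(\phi)\le1$, and $r(\exp)=1$.*

*(b) In every auction, $A(0+)=0$, $A'>0$ near zero, and $R\ge1/N$. Equality holds if and only if $a_2=0$.*

*(c) If $a_2=a_1$, then $R>1$.*

## 3 Examples

### 3.1 First-Price Auction

Here $a_2=0$ and $x(u)=u^{N-1}$. With $\kappa=N/(N-1)$, we have $A(p)=p^\kappa/(N-1)$ and $R=1/N$. By Theorem 2.1,
$$\text{every $\phi$-equilibrium is rationalizable}\iff\phi^{(N-1)/N}\text{ is convex}.$$
By Lemma 2.2(b), no other auction in the class conceals as many response functions.

For example, $\phi(t)=(t+\sqrt{1+t^2})^\rho$ grows like a power $\rho>0$ of the payoff and has $r(\phi)=1-1/\rho$. Its equilibria are all rationalizable exactly when $\rho\ge N/(N-1)$.

For logit responses, more can be said.

**Theorem 3.1.** *Consider a first-price auction with logit responses and $\lambda>0$.*

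*(a) In every logit equilibrium, $\xi'>0$ on $[0,\bar b]$. The distribution $F^*$ has a real-analytic density that is bounded away from zero on the compact interval $[0,\xi(\bar b)]$.*

*(b) Suppose instead that a bidder with value $v$ bids only in $[0,v]$, with density proportional to $e^{\lambda U(b,v)}$. Let $F$ have a continuous density on $[0,\bar b]$, with $\bar b$ the top of its support. Then every symmetric equilibrium has $\xi'>0$ on $(0,\bar b)$.*

By part (a), $F^*$ satisfies Assumption 3.1 of HLLT even if the true values are discrete. Logit bids are thus i.i.d. draws from a distribution in their null, so any test of that null rejects with probability at most its size. Part (b) shows that monotonicity does not rely on bids above value.

**Remark 3.1 (Procurement and Price Caps).** Reflecting bids and costs by $z\mapsto\bar b-z$ turns a procurement auction into the present model. The condition $v\le\bar b$ then says only that costs are nonnegative.

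That condition cannot be dropped. If all bidders have the value $v>\bar b$, equation (A.4) gives $\xi'(\bar b)=\kappa-\lambda(v-\xi(\bar b))$ in a logit equilibrium. Since $U(b,v)\le U(\bar b,v)+\bar b$, we have $g(\bar b)\ge e^{-\lambda\bar b}/\bar b$. So $\xi(\bar b)$ stays bounded as $v$ grows, and $\xi'(\bar b)<0$ for large $v$.

### 3.2 Multi-Unit Auction

Suppose between $2$ and $N-1$ identical units are sold to bidders with unit demand. Then $a_1=a_2$, and Lemma 2.2 gives $R>1\ge r(\phi)$. Every response function, including the logit, has equilibria that violate monotonicity. In this format, mistakes are a possible explanation of a rejection.

### 3.3 Position Auction

Let $N=3$ and $(a_1,a_2,a_3)=(1,\alpha,0)$ with $0\le\alpha<1$. Put
$$z=\frac{(1-2\alpha)p}{\alpha^2+(1-2\alpha)p}\le1.$$
Direct calculation gives
$$A(p)=\frac{p^2}{2\sqrt{\alpha^2+(1-2\alpha)p}},\qquad \frac{pA'}{A}=2-\frac z2>0,\qquad \frac{AA''}{A'^2}=1-\frac{2(4-z^2)}{(4-z)^2}.$$
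Hence $R\le1$ if and only if $z\ge-2$ for all $p$, that is, $2\alpha-1\le2(1-\alpha)^2$. Logit mistakes are therefore always rationalizable if and only if
$$\alpha\le\frac{3-\sqrt3}{2}\approx0.634 .$$

## 4 Heterogeneous Bidders

I now let the size and form of mistakes vary across bidders and be correlated with values. Fix an auction with $R\le1$ and put $s=1-R\in[0,1)$. Call $f:\mathbb R\to(0,\infty)$ *admissible* if it is nondecreasing and $f^s$ is convex. When $s=0$, the second requirement is that $\log f$ be convex.

**Assumption 4.1.** Bidders draw i.i.d. private types $\theta\sim H$, with values $v_\theta\in[0,\bar b]$. Their bids aggregate to an atomless CDF $G$ on $[0,\bar b]$, and $U$ is computed from $G$.

(i) Types in a set $\Theta_0$ of positive probability bid with density $f_\theta(U(b,v_\theta))$. Each $f_\theta$ is admissible, and $\int_{\Theta_0}f_\theta(t)\,dH(\theta)<\infty$ for every $t$.

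(ii) All other types submit only exact best responses.

This covers logit bidders with any bounded distribution of precisions. Since constants are admissible, it also covers bidders who usually optimize but sometimes bid uniformly at random.

**Theorem 4.1.** *Under Assumption 4.1, $1/P$ is convex on $(0,\bar b)$, so $G$ is the bid distribution of a symmetric BNE. If the values of the exact optimizers have no atoms, and in particular if there are no exact optimizers, then $1/P$ is strictly convex.*

**Remark 4.1.** The theorem applies conditionally on auction characteristics that bidders commonly observe, whether or not the econometrician observes them. A mixture of such equilibria is then a mixture of BNE bid distributions with the same weights. Controlling for covariates therefore does not restore power. Nor does testing jointly across numbers of bidders, unless the value distributions are restricted across those groups.

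## 5 Identification

One might expect a continuum of precisions to fit the same bids, with noise traded against dispersion in values. The next result rules this out in every auction of Section 2.

**Theorem 5.1.** *Fix the auction. Consider logit equilibria for $(\lambda_1,F_1)$ and $(\lambda_2,F_2)$, with $0<\lambda_1,\lambda_2<\infty$. If their bid quantile functions agree on a nondegenerate interval, then $\lambda_1=\lambda_2$ and $F_1=F_2$.*

Write $\lambda=\infty$ for Nash bidding, and let $R\le1$. By Theorems 2.1 and 5.1, a logit bid distribution has the identified set
$$\{(\lambda,F),\ (\infty,F^*)\}$$
when the precision ranges over $(0,\infty]$. The proof uses analytic continuation, so it does not by itself give a stable estimator.

**Remark 5.1.** The two explanations have different welfare implications. In a first-price auction with winning bid $B_{(1)}$, the Nash model imputes the expected winner's surplus
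$$E[\xi(B_{(1)})-B_{(1)}]=\kappa\int_0^{\bar b}G(b)^N\,db=\kappa\big(\bar b-E[B_{(1)}]\big).$$
The true surplus is at most $\bar b-E[B_{(1)}]$. The imputed surplus is thus at least $N/(N-1)$ times the true one, for every finite $\lambda$. This is a population statement: for large $\lambda$, the excess can come from very rare high bids.

## 6 Conclusion

Whether quantal response mistakes can violate monotonicity is decided by comparing two curvature indices, one for the mistakes and one for the auction. In a symmetric first-price auction with independent private values and no binding price cap, logit equilibrium play cannot explain a violation. For the same reason, passing the test places no upper bound on the size of logit mistakes. Detecting them requires further information, such as observed values or restrictions across auctions. The results concern mistakes that rivals correctly anticipate, and do not cover biased beliefs or collusion.

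## References

Anderson, S. P., J. K. Goeree and C. A. Holt (2002). The logit equilibrium: A perspective on intuitive behavioral anomalies. *Southern Economic Journal* 69, 21–47.

Bajari, P. and A. Hortaçsu (2005). Are structural estimates of auction models reasonable? Evidence from experimental data. *Journal of Political Economy* 113, 703–741.

Chawla, S., J. D. Hartline and D. Nekipelov (2016). A/B testing of auctions. arXiv:1606.00908.

Friedman, E. and D. Gonçalves (2023). Quantal response equilibrium with a continuum of types: Characterization and nonparametric identification. Working paper.

Fudenberg, D., R. Iijima and T. Strzalecki (2015). Stochastic choice and revealed perturbed utility. *Econometrica* 83, 2371–2409.

Goeree, J. K., C. A. Holt and T. R. Palfrey (2002). Quantal response equilibrium and overbidding in private-value auctions. *Journal of Economic Theory* 104, 247–272.

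Guerre, E., I. Perrigne and Q. Vuong (2000). Optimal nonparametric estimation of first-price auctions. *Econometrica* 68, 525–574.

Haile, P. A., A. Hortaçsu and G. Kosenok (2008). On the empirical content of quantal response equilibrium. *American Economic Review* 98, 180–200.

Hsu, Y.-C., T. Li, C.-A. Liu and H. Takahashi (2026). Testing for monotone equilibrium strategies in games of incomplete information. arXiv:2604.06643.

Liu, N. and Q. Vuong (2021). Paper on testing monotonicity of bidding strategies, as cited in Hsu et al. (2026).

McAfee, R. P. and J. McMillan (1987). Auctions and bidding. *Journal of Economic Literature* 25, 699–738.

McKelvey, R. D. and T. R. Palfrey (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior* 10, 6–38.

Melo, E., K. Pogorelskiy and M. Shum (2019). Testing the quantal response hypothesis. *International Economic Review* 60, 53–74.

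Pinkse, J. and K. Schurter (2019). Estimation of auction models with shape restrictions. arXiv:1912.07466.

# Appendix

## A Proofs for Theorems

Theorem 4.1 is proved first because Theorem 2.1(a) follows from it.

### Proof of Theorem 4.1

Types in $\Theta_0$ use positive densities, so $G$ is strictly increasing. Hence $w=1/P$ is continuous and strictly decreasing on $(0,\bar b]$, with $w(\bar b)=1$.

Since $R\le1$, we have $A'>0$. Lemma 2.2(c) gives $x'(1)>0$, so $A$ is smooth on $(0,1]$. The inequality $AA''\le(1-s)A'^2$ says that $A^s$ is concave, or that $\log A$ is concave if $s=0$.

For $b\in[0,\bar b]$ and $\omega\ge1$, define
$$K(b,\omega)=\frac1{A(1/\omega)}\int_{\Theta_0}f_\theta\Big(\frac{v_\theta-b}{\omega}\Big)\,dH(\theta),\qquad k(b)=K(b,w(b)).$$
The function $K$ is positive and has three properties.

- (K1) $K$ is nonincreasing in $b$.
- (K2) $K(\bar b,\omega)$ is strictly increasing in $\omega$. This holds because $v_\theta\le\bar b$ and $A$ is strictly increasing.
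- (K3) $K$ is locally Lipschitz. Each $f_\theta$ is positive, nondecreasing and convex. Its Lipschitz constant on $(-\infty,\bar b]$ is therefore at most $f_\theta(\bar b+1)$, which is integrable.

The chain rule gives $-dw=dG/A(P)$. Therefore, as measures,
$$-dw\ge k(b)\,db,\tag{A.1}$$
with equality on any interval where exact optimizers place no mass.

**Step 1 (Behavior of $K$ along a line).** Let $\ell(b)=\gamma(\zeta-b)$ with $\gamma>0$. Suppose $b'<c$, $\ell(c)\ge1$, and
$$K(b',\ell(b'))\le\gamma=K(c,\ell(c)).$$
I claim that $K(b,\ell(b))\ge\gamma$ for every $b\in[c,\bar b]$ with $\ell(b)\ge1$.

Parametrize the line by $p=1/\ell(b)$, which increases with $b$. Then $(v-b)/\ell(b)=(v-\zeta)p+1/\gamma$, so
$$K(b,\ell(b))=\frac{I(p)}{A(p)},\qquad I(p)=\int_{\Theta_0}f_\theta\big((v_\theta-\zeta)p+1/\gamma\big)\,dH(\theta).$$
If $s>0$, then $I^s$ is the $L^{1/s}$ norm of a family of positive convex functions of $p$. It is convex by Minkowski's inequality, so $\Delta=I^s-(\gamma A)^s$ is convex. If $s=0$, Hölder's inequality shows that $\Delta=\log I-\log(\gamma A)$ is convex.

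In both cases $\Delta$ has the sign of $K-\gamma$. A convex function that is nonpositive at one point and zero at a later point is nonnegative thereafter. This proves the claim.

**Step 2 (The feedback argument).** Let $0<b_0<b_1<\bar b$, and suppose exact optimizers place no mass on $(b_0,b_1)$. I claim that $k(b_1)<k(b_0)$.

Suppose not. Then $k$ attains its maximum $\gamma$ over $[b_0,b_1]$ at some $c\in(b_0,b_1]$. Let $\ell(b)=w(c)-\gamma(b-c)$. Equality in (A.1) gives
$$0<w(b_0)-w(c)\le\gamma(c-b_0).$$
So $\ell(b')=w(b_0)$ for some $b'\in[b_0,c)$. By (K1),
$$K(b',\ell(b'))\le k(b_0)\le\gamma=K(c,\ell(c)).$$
Let $b_2$ be the largest $b\le\bar b$ with $\ell(b)\ge1$. Step 1 yields
$$K(b,\ell(b))\ge\gamma\quad\text{on }[c,b_2].\tag{A.2}$$

Put $d=w-\ell$, so that $d(c)=0$. By (A.1), (A.2) and (K3), there is a constant $L$ such that, for $c\le t_0<t\le b_2$,
$$d(t)-d(t_0)\le\int_{t_0}^t\big[K(b,\ell(b))-K(b,w(b))\big]\,db\le L\int_{t_0}^t|d(b)|\,db .$$
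If $d(t)>0$ for some $t$, take $t_0$ to be the last zero of $d$ before $t$. Gronwall's inequality then forces $d(t)=0$, a contradiction. Hence $w\le\ell$ on $[c,b_2]$.

If $b_2<\bar b$, this gives $w(b_2)\le\ell(b_2)=1$, which is false. So $b_2=\bar b$. Now (A.2), (K2) and (K1) give
$$\gamma\le K(\bar b,\ell(\bar b))<K(\bar b,w(c))\le K(c,w(c))=\gamma .$$
This contradiction proves the claim.

**Step 3 (Exact optimizers).** Suppose $b\in(0,\bar b)$ is optimal for the value $v$. If $v<b$, bidding zero would be better, and if $v=b$, bidding $b/2$ would be better. So $\pi=U(b,v)>0$. Optimality then reads
$$w(t)\ge(v-t)/\pi\quad\text{for all }t\in(0,\bar b],$$
with equality at $t=b$. Thus $w$ has a supporting line at $b$, and that line vanishes at $v$.

If $w$ is not convex on $(0,\bar b)$, there are $0<b_0<b_1<\bar b$ such that $w$ lies strictly above its chord throughout $(b_0,b_1)$. No point of that interval has a supporting line, so no exact optimizer bids there. By Step 2, $w'=-k$ is increasing on the interval, which contradicts its choice. So $w$ is convex.

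Finally, suppose $w$ is affine on an open interval. All supporting lines there coincide, so all exact optimizers who bid there have the same value. If their values have no atoms, they have mass zero. Then $k=-w'$ is constant on the interval, contradicting Step 2. So $w$ is strictly convex in this case. Lemma 2.1 completes the proof. $\Box$

### Proof of Theorem 2.1

**Part (a).** Lemma 2.2(a) gives $R\le r(\phi)\le1$. The inequality $\phi\phi''\ge R\phi'^2$ makes $\phi$ admissible, and hence also $f_v(t)=\phi(\lambda t-\mu(v))$. Since $\mu$ is bounded, Assumption 4.1 holds with no exact optimizers. Theorem 4.1 and Lemma 2.1 give the rationalization. In any rationalizing BNE the first-order condition forces $V=\xi(B)$, which gives uniqueness.

**Part (b).** Suppose that $\xi$ is weakly increasing in every $\phi$-equilibrium in which $F$ is a point mass. I show that $r(\phi)\ge R$.

**Step 1 ($A$ is nondecreasing).** With $\lambda=0$ and $\bar b=1$, bids are uniform and $\xi'=2-xx''/x'^2$. Also,
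$$A'(x(u))=\frac{x}{x'}\Big(2-\frac{xx''}{x'^2}\Big).$$
Hence $A'\ge0$.

**Step 2 (A family of equilibria).** Fix $C>0$. For $\mu>0$, solve
$$Y'(u)=-\frac{C}{\phi\big(\mu[x(u)Y(u)-1]\big)},\qquad Y(1)=0,$$
backward from $u=1$. Along the solution $Y\ge0$, so $|Y'|\le C/\phi(-\mu)$. The solution therefore exists on $[0,1]$.

Set $v=\bar b=Y(0)/C$ and $Q(u)=v-Y(u)/C$. Then $Q$ increases from $0$ to $\bar b$, and
$$1/Q'(u)=\phi\big(\mu C(v-Q(u))x(u)-\mu\big).$$
So $G=Q^{-1}$ satisfies (2.1) with $\lambda=\mu C$ and $F$ the point mass at $v$.

Define $X_\mu(p)=Y(x^{-1}(p))$ and $t_\mu(p)=\mu[pX_\mu(p)-1]$. Then
$$-p^2X_\mu'(p)=\frac{CA(p)}{\phi(t_\mu(p))}.\tag{A.3}$$
At $p=P(b)$ we have $t_\mu(p)=\lambda(vp-T(b))-\mu$, so $t_\mu'(p)=\lambda(v-\xi(b))$. By hypothesis, $t_\mu$ is therefore concave on $(0,1)$.

**Step 3 ($X_\mu(p)\to1/p$ as $\mu\to\infty$).** Fix $p\in(0,1)$ and $\varepsilon\in(0,1)$.

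If $pX_\mu(p)>1+\varepsilon$, let $q$ be the first point after $p$ with $qX_\mu(q)=1+\varepsilon$. It exists because $X_\mu(1)=0$. On $[p,q]$ we have $t_\mu\ge\mu\varepsilon$, so the equation for $Y$ gives
$$X_\mu(p)\le X_\mu(q)+\frac{C}{\phi(\mu\varepsilon)}\le\frac{1+\varepsilon}{p}+\frac{C}{\phi(\mu\varepsilon)}.$$
It follows that $\limsup X_\mu(p)\le1/p$.

Next fix $q\in(p,1)$. If $X_\mu(p)\le(1-\varepsilon)/q$, then $t_\mu\le-\mu\varepsilon$ on $[p,q]$, because $X_\mu$ is decreasing. Hence
$$X_\mu(p)\ge\frac{C\,[x^{-1}(q)-x^{-1}(p)]}{\phi(-\mu\varepsilon)}.$$
The right side diverges, so this case is impossible for large $\mu$. Letting $q\downarrow p$ and $\varepsilon\downarrow0$ gives $\liminf X_\mu(p)\ge1/p$.

**Step 4 (The function $t^*=\phi^{-1}(CA)$ is concave).** Fix $p_1<p_2<p_3$ in $(0,1)$. Take $\delta>0$ so small that the intervals $[p_i,p_i+\delta]$ are disjoint and lie in $(0,1)$. By Cauchy's mean value theorem and (A.3), the $i$th interval contains a point $q_{i\mu}$ with
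$$\frac{CA(q_{i\mu})}{\phi(t_\mu(q_{i\mu}))}=\frac{X_\mu(p_i)-X_\mu(p_i+\delta)}{1/p_i-1/(p_i+\delta)}\longrightarrow1 .$$
Along a subsequence, $q_{i\mu}\to q_i\in[p_i,p_i+\delta]$ and $t_\mu(q_{i\mu})\to t^*(q_i)$ for each $i$. The three-point concavity inequality for $t_\mu$ passes to $t^*$ at $q_1,q_2,q_3$. Letting $\delta\downarrow0$ gives it at $p_1,p_2,p_3$.

**Step 5 (Comparing the indices).** Differentiate $\phi(t^*)=CA$ twice and use $t^{*\prime\prime}\le0$. This gives
$$A(p)A''(p)\le\frac{\phi(t)\phi''(t)}{\phi'(t)^2}\,A'(p)^2\qquad\text{at }t=\phi^{-1}(CA(p)).$$
Since $C>0$ is arbitrary, the inequality holds for all $p$ and all $t$. Because $A'>0$ near zero, $r(\phi)$ is finite, and
$$AA''\le r(\phi)A'^2\le A'^2 .$$
So $\log A$ is concave, and it is nondecreasing by Step 1.

If $A'$ vanished at some point, $A$ would be constant from that point on. Being real analytic, $A$ would then be constant on $(0,1)$, contrary to $A(0+)=0$. Thus $A'>0$ everywhere, and $R\le r(\phi)$. $\Box$

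### Proof of Theorem 3.1

The proof starts from the logit differential equation (Anderson, Goeree and Holt, 2002), averaged over values.

Let $Z(v)$ be the normalizing constant of type $v$. Then $g(b)=\int e^{\lambda U(b,v)}Z(v)^{-1}dF(v)$. The integral runs over all $v$ in case (a) and over $v\ge b$ in case (b). In case (b), $Z$ is continuous and $Z(v)\ge v$. In both cases $g$ is positive and continuously differentiable on $(0,\bar b)$.

Let $m(b)$ and $\Sigma(b)$ be the mean and variance of a bidder's value given her bid $b$. Put $\eta=0$ in case (a) and $\eta(b)=F'(b)/(Z(b)g(b))\ge0$ in case (b). Since $\partial U/\partial b=(v-\xi)P'$, differentiation under the integral gives
$$\frac{g'}g=\lambda P'(m-\xi)-\eta,\qquad m'=\lambda P'\Sigma+(m-b)\eta .$$

From $\xi=b+G/((N-1)g)$ we get $\xi'=\kappa-(\xi-b)g'/g$. Also $(\xi-b)P'=P$. Writing $y=\lambda P(m-\xi)$, we obtain
$$\xi'=\kappa-y+(\xi-b)\eta\tag{A.4}$$
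and
$$(m-\xi)'=\lambda P'\Sigma+(y-\kappa)+(m-\xi)\eta .$$

Wherever $y\ge\kappa$, we have $m>\xi$ and $(m-\xi)'\ge0$, and therefore $y'>0$. So if $y$ ever reaches $\kappa$, it stays at least $\kappa$ up to $\bar b$. But $m\le\bar b$ and $\xi>b$ imply $y\le\lambda(\bar b-b)$, which tends to zero. Hence $y<\kappa$ on $(0,\bar b)$, and (A.4) gives $\xi'>0$ there.

In case (a), (2.1) is an analytic differential equation for $G$, so $G$ and $\xi$ are real analytic on $[0,\bar b]$. Since $y(0)=0$ and $y(\bar b)\le0$, we also have $\xi'>0$ at both endpoints. The density of $F^*$ is $(g/\xi')\circ\xi^{-1}$, which has the stated properties. $\Box$

### Proof of Theorem 5.1

For $i=1,2$, let $Q_i$ be the bid quantile function and $\mu_i$ the normalizing function. Define
$$\Lambda_i(p)=\int e^{\lambda_ivp}e^{-\mu_i(v)}\,dF_i(v),\qquad E_i(u)=\Lambda_i(x(u)).$$
Each $\Lambda_i$ is entire, of order at most one, and positive on $\mathbb R$. Equation (2.1) becomes
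$$Q_i'(u)=\frac{e^{\lambda_ix(u)Q_i(u)}}{E_i(u)}.\tag{A.5}$$
So $Q_i$ is real analytic on $[0,1]$, and the hypothesis gives $Q_1=Q_2=:Q$ on all of $[0,1]$.

Put $\tau=xQ$ and $h=x/x'$. The quasi-inverse at quantile $u$ is
$$\Xi=\tau'/x'=Q+hQ'.$$
It is positive on $(0,1)$ and tends to zero as $u\downarrow0$, so it is not constant.

Suppose $\delta=\lambda_1-\lambda_2\ne0$. By (A.5), $e^{\delta\tau}=E_1/E_2$, and hence
$$\delta\tau'=\frac{E_1'}{E_1}-\frac{E_2'}{E_2}.\tag{A.6}$$
Thus $\tau'$ extends to a meromorphic function on $\mathbb C$. So do $\Xi$ and
$$S=Q''/Q'=\lambda_1\tau'-E_1'/E_1.$$
Now $\Xi'=Q'(1+h'+hS)$. The factor in parentheses is meromorphic, and it is not identically zero because $\Xi$ is not constant. Therefore $Q'$ extends meromorphically, and so do $Q=\Xi-hQ'$ and $\tau=xQ$.

The derivative of a meromorphic function has no nonzero residues. By (A.6), $E_1/E_2$ then has neither zeros nor poles. The polynomial $x$ maps $\mathbb C$ onto $\mathbb C$, so $\Lambda_1$ and $\Lambda_2$ have the same zeros with the same multiplicities.

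By Hadamard's factorization theorem, two entire functions of order at most one with the same zeros have a ratio of the form $e^{c_0+c_1p}$. Equation (A.6) then gives $\Xi=c_1/\delta$, a contradiction. So $\lambda_1=\lambda_2$.

It follows from (A.5) that $\Lambda_1=\Lambda_2$. Uniqueness of Laplace transforms gives $e^{-\mu_1}dF_1=e^{-\mu_2}dF_2$. Finally, $e^{\mu_i(v)}=\int_0^{\bar b}e^{\lambda_iU(b,v)}db$ depends only on $\lambda_i$ and $G$. So $\mu_1=\mu_2$ and $F_1=F_2$. $\Box$

## B Proofs for Lemmas

### Proof of Lemma 2.1

The function $w=1/P$ is convex and strictly decreasing. Fix $b\in(0,\bar b)$ and write its right derivative there as $-1/\pi$, with $\pi>0$. The corresponding tangent line is $t\mapsto(\xi(b)-t)/\pi$.

Since $w$ lies above this line, $U(t,\xi(b))\le\pi$ for all $t\in[0,\bar b]$, with equality at $t=b$. Thus $b$ is optimal for the value $\xi(b)$. Give bidders the values $\xi(B)$, and let type $v$ draw from the law of $B$ given $\xi(B)=v$. This is a BNE that generates $G$.

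Under strict convexity, the optimum is unique. For $b_0<b_1$, adding the two strict incentive inequalities gives
$$(\xi(b_1)-\xi(b_0))(P(b_1)-P(b_0))>0.$$
So $\xi$ is strictly increasing. $\Box$

### Proof of Lemma 2.2

(a) If $r(\phi)=1+\delta$ with $\delta>0$, then
$$(\phi^{-\delta})''=-\delta\phi^{-\delta-2}\big[\phi\phi''-(1+\delta)\phi'^2\big]\le0 .$$
A positive concave function on $\mathbb R$ is constant, which contradicts $\phi'>0$. The value $r(\exp)=1$ is immediate.

(b) Let $J$ be the last rank with $a_J>0$, and let $n=N-J\ge1$. Then $x(u)\sim cu^n$ as $u\downarrow0$, for some $c>0$. Evaluated at $p=x(u)$, the functions $A$, $A'$ and $A''$ are rational in $u$, because $d/dp=(1/x')\,d/du$. Their leading terms are
$$A\sim\frac cn\,u^{n+1},\qquad A'\sim\frac{n+1}{n^2}\,u,\qquad A''\sim\frac{n+1}{cn^3}\,u^{1-n}.$$
So $A(0+)=0$, $A'>0$ near zero, and $AA''/A'^2\to1/(n+1)$.

Hence $R\ge1/(N-J+1)$, which exceeds $1/N$ when $J\ge2$. When $J=1$, we have $A=p^\kappa/(N-1)$ and $R=1-1/\kappa=1/N$.

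(c) If $a_1=a_2$, then $x'(1)=0$, so $A(p)\to\infty$ as $p\uparrow1$. If $R\le1$, then $\log A$ would be concave on $(0,1)$ and therefore bounded above. This is a contradiction. $\Box$
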